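# Closed-form thresholding formulas at finitely many weights: a three-weight theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Thresholding formula; Half-quadratic splitting; Non-convex regularization; Liouvillian function; Monodromy

## Abstract

Half-quadratic splitting evaluates the thresholding operator of one penalty $\phi$ at several weights. We ask for which weights this operator can have a closed form, on an arc where the scalar penalty $\phi$ is analytic and not quadratic. For Liouvillian formulas, built from algebraic functions, exponentials and integrals, there are only three possibilities. Every weight has a formula, and $\phi'$ is algebraic; or at most two weights have one; or the weights with a formula are those having rational cross-ratio with three given weights. In the last case the graph of $\phi'$ is a linear image of the logarithm of an algebraic curve. All three cases occur. In particular, formulas at four consecutive weights of a schedule with ratio $\sqrt2$ force $\phi'$ to be algebraic. If radicals are the only algebraic functions allowed, the set of weights is finite unless the graph of $\phi'$ lies on a curve of degree at most four. For rational $\phi'$, this finite set has at most 40 elements, whatever the degree.

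## 1. Introduction

A blurred photograph is usually modeled as a sharp image convolved with a kernel, plus noise. Recovering the sharp image is ill-posed, and a standard remedy is to penalize its gradients by a function $\phi$. Krishnan and Fergus [2] minimize the resulting cost by half-quadratic splitting, which alternates an FFT step with the scalar problem

$$T_\lambda(a)=\operatorname*{argmin}_x\{(x-a)^2+\lambda\phi(x)\}.\tag{1.1}$$

Cao, Sun and Xu [1] accelerated this method with a closed-form formula for $\phi=|x|^{2/3}$, together with the formula of [3] for $|x|^{1/2}$. Their algorithm changes the weight as it runs: $\lambda=2/\beta$, and $\beta$ is multiplied by $\sqrt2$ after each outer iteration.

Formulas are also known for the transformed $L_1$ and log-sum penalties [4,5]. Shen and Yu [6] give series and hypergeometric formulas for powers $|x|^q$, with a Galois-theoretic classification of radical formulas in a supplement. For a power, rescaling turns one weight into any other, so changing the weight causes no difficulty. Woodworth and Chartrand [7] instead prescribe a convenient formula at one weight and derive the penalty from it. Nothing in that construction supplies a formula for the same penalty at the next weight.

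This raises the following question: *at which sets of weights can one fixed penalty have a closed-form thresholding formula?* We study it on an arc where $\phi$ is analytic and not quadratic. Our contributions are as follows.

- For Liouvillian formulas we prove that three weights determine the whole set (Theorem 3.4). They force $\phi'$ to be algebraic or to belong to one explicit transcendental family. Two weights do not suffice. We also exhibit a convex penalty that has a formula exactly at the rational weights.
- For formulas by quadratures, which allow radicals but no other algebraic functions, we prove that the set is everything or finite (Theorem 3.7). We bound it explicitly for the transcendental family and for algebraic curves with smooth affine branches. For rational $\phi'$ the bound is an absolute constant.

The closest earlier work is Ritt's description of elementary functions with elementary inverses [8], which corresponds to two weights and elementary formulas. Rosenlicht [9] proved that certain individual equations have no Liouvillian solution. Our use of commuting derivations and residues follows the methods of Liouville, Rosenlicht and Ax [10], and we use a theorem of Srinivasan [11]. For algebraic curves, finiteness follows from Pirola and Schlesinger [12]. Our numerical bounds use a fixed-point count of Zariski [13].

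Section 2 sets up the problem, Section 3 gives the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Thresholding formulas in half-quadratic splitting

### 2.1. Formulation

Throughout, $\phi$ is real analytic near a point $x_0$, and $\phi'''\not\equiv0$ there. Put

$$y=\tfrac12\phi'(x),\qquad a_\lambda=x+\lambda y,\tag{2.1}$$

and let $\Gamma$ be the arc traced by $(x,y)$. Since $\Gamma$ is not a line, no nonzero linear form in $x,y$ is constant on it.

A minimizer of (1.1) near $x_0$ satisfies $a=a_\lambda(x)$. Thus $T_\lambda$ is a local inverse of $a_\lambda$ wherever it takes values near $x_0$. Such values do occur.

**Lemma 2.1.** *Let $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be bounded below. For all small $\lambda>0$, and for all $\lambda>0$ if $\phi$ is convex, $T_\lambda(a_\lambda(x))=\{x\}$ for $x$ near $x_0$.*

**Proof.** By Taylor's formula and the lower bound, there is $M\ge0$ such that

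$$\phi(z)\ge\phi(x)+\phi'(x)(z-x)-M(z-x)^2$$

for all $z$ and all $x$ near $x_0$. For convex $\phi$ we may take $M=0$. When $a=a_\lambda(x)$, the cost at $z$ exceeds the cost at $x$ by at least $(1-\lambda M)(z-x)^2$. □

### 2.2. Two classes of formulas

Let $\mathcal U$ be an algebraic closure of the field of meromorphic germs at $x_0$. The derivation $'=d/dx$ extends to $\mathcal U$, with constants $\mathbb C$. A bar denotes algebraic closure in $\mathcal U$. For nonconstant $a$, write $D_af=f'/a'$.

Let $D=D_a$, and let $k\supset\mathbb C$ be a $D$-stable field. An element is *Liouvillian over $k$* if it lies in a field obtained from $k$ by finitely many adjunctions $K\subset K(\theta)$ of the types

$$\text{(i) }D\theta\in K,\qquad\text{(ii) }D\theta\in K\theta,\qquad\text{(iii) }\theta\text{ algebraic over }K.$$

It is *expressible by quadratures* if (i) and (ii) suffice. The latter class includes radicals, logarithms, trigonometric and hyperbolic functions and their inverses, the error function and polylogarithms. It contains the formulas of [1].

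Let $L(a)$ be the field of elements Liouvillian over $\mathbb C(a)$ for $D_a$. It is algebraically closed and $D_a$-stable. Its elements are also Liouvillian over $\mathbb C$, since $D_aa=1$. We study the sets

$$\mathcal L=\{\lambda>0:x\in L(a_\lambda)\},$$

$$\mathcal Q=\{\lambda>0:x\text{ is expressible by quadratures over }\mathbb C(a_\lambda)\}\subset\mathcal L.$$

The formulas at different weights need not be related in any way.

We use the following result [11, Theorem 2.2(III)].

**(S)** *Let $k$ be an algebraically closed differential field of characteristic zero, and let $F\supsetneq k$ be a differential subfield of a Liouvillian extension of $k$. Then some $z\in F\setminus k$ satisfies $Dz=\alpha z+\beta$ with $\alpha,\beta\in k$.*

## 3. The weights that admit a closed-form thresholding formula

### 3.1. Liouvillian formulas

We first prove a specialization lemma. Lemma 3.2 then controls one step of a formula, Lemma 3.3 combines three weights, and Theorem 3.4 determines $\mathcal L$.

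**Lemma 3.1.** *Let $\mathbb C\subset K\subset\mathcal U$, let $b\in\mathcal U$ be transcendental over $K$, and put $B=\overline{\mathbb C(b)}$. Let a dot denote the $K$-derivation of $\overline{K(b)}$ with $\dot b=1$. If finitely many polynomial equations over $B$ in $z_i,\dot z_i$ $(1\le i\le n)$ have a solution in $\overline{K(b)}$, then they have one in $B$. Nonzero unknowns can be kept nonzero.*

**Proof.** The last assertion follows by adding inverses as unknowns. Choose a finitely generated $\mathbb C$-algebra $R\subset K$ such that the $z_i$ are algebraic over $B[R]$. Since $B$ and $K$ are algebraically independent over $\mathbb C$, we have $B[R]=B\otimes_{\mathbb C}R$.

Let $m_i(T)$ be the monic minimal polynomial of $z_i$ over the fraction field of $B[R]$. Choose $h\ne0$ in $B[R]$ such that $R_1=B[R][1/h]$ contains the coefficients of the $m_i$ and the inverses of their discriminants. Then

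$$\dot z_i=-\dot m_i(z_i)\Big/\frac{dm_i}{dT}(z_i),\tag{3.1}$$

and the denominator is a unit of $R_1[z_i]$.

By the Nullstellensatz, some homomorphism $R\to\mathbb C$ has a $B$-linear extension that does not kill $h$. It gives a map $R_1\to B$ commuting with the dot. By integrality this map extends to $R_1[z_1,\dots,z_n]\to B$. By (3.1), the extension sends $\dot z_i$ to the derivative of the image of $z_i$. The images therefore solve the equations. □

A *$D$-step* is an extension $K\subset E=\overline{K(\theta)}$, where $K\supset\mathbb C$ is algebraically closed and $D$-stable, $\theta\notin K$, and $D\theta\in K\theta^\tau$ with $\tau\in\{0,1\}$.

Let $\partial$ be the $K$-derivation of $E$ with $\partial\theta=\theta^\tau$. Its kernel is $K$. It commutes with $D$, because the commutator vanishes on $K$ and on $\theta$.

Suppose that $k$ is $\mathbb C$ or $\overline{\mathbb C(a)}$, and that $f\in L(a)\setminus k$. Then there is a $D_a$-step with

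$$k\subset K,\qquad f\in E\setminus K.\tag{3.2}$$

Indeed, take algebraic closures along a formula for $f$, and stop at the first one containing $f$.

**Lemma 3.2.** *Let $K\subset E$ be a $D$-step and $b\in E\setminus K$. If $E\cap L(b)$ contains an element transcendental over $\mathbb C(b)$, then $\partial b\in\overline{\mathbb C(b)}$.*

**Proof.** See Appendix A. □

The next lemma concerns the field

$$P=\overline{\mathbb C(y',y'',y''',\dots)},$$

which does not depend on any weight.

**Lemma 3.3.** *Suppose that $\phi'$ is transcendental and $|\mathcal L|\ge3$. For each $\lambda\in\mathcal L$, we have $a_\lambda\notin P$, and $e^{c_\lambda a_\lambda}\in P$ for some $c_\lambda\in\mathbb C^*$. Any two of these exponentials are algebraically dependent over $\mathbb C$.*

**Proof.** See Appendix B. □

**Theorem 3.4.** *Suppose that $\mathcal L$ contains three distinct weights $\lambda_1,\lambda_2,\lambda_3$. Then one of the following holds.*

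1. *$\phi'$ is algebraic, and $\mathcal L=(0,\infty)$.*
2. *$\phi'$ is transcendental, and there are independent complex linear forms $u,v$ in $x,y$ such that $e^u,e^v$ are algebraically dependent on $\Gamma$. The set $\mathcal L$ consists of $\lambda_1,\lambda_2,\lambda_3$ and all other $\lambda>0$ whose cross-ratio with them is rational.*

**Proof.** If $\phi'$ is algebraic, then $x$ is algebraic over every $\mathbb C(a_\lambda)$, which gives case 1.

Otherwise put $u=c_{\lambda_1}a_{\lambda_1}$ and $v=c_{\lambda_2}a_{\lambda_2}$. By Lemma 3.3, $F=\mathbb C(e^u,e^v)$ has transcendence degree one.

Let $\lambda\in\mathcal L$, and write $c_\lambda a_\lambda=\alpha u+\beta v$. By Lemma 3.3, the three exponentials are meromorphic functions on one compact Riemann surface. Taking residues of their logarithmic differentials gives

$$\operatorname{div}e^{c_\lambda a_\lambda}=\alpha\operatorname{div}e^u+\beta\operatorname{div}e^v.$$

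The two divisors on the right are independent over $\mathbb Q$, since otherwise some nonzero form $mu+nv$ would be constant. Hence $\alpha,\beta\in\mathbb Q$.

Conversely, suppose that $a=a_\lambda$ is proportional to $mu+nv$ with integers $m,n$. Then $e^{mu+nv}$ is a nonconstant element of $F\cap L(a)$, so $F\subset L(a)$. Thus $D_au=D_a(e^u)/e^u\in L(a)$, which gives $u\in L(a)$. Likewise $v\in L(a)$, and so $x\in L(a)$.

It follows that $\mathcal L$ is the positive part of a Möbius image of $\mathbb P^1(\mathbb Q)$. This image contains $\lambda_1,\lambda_2,\lambda_3$, so it is the set described in case 2. □

### 3.2. Formulas by quadratures

The next two lemmas are classical in substance; see [14] for the first and [13] for the second.

**Lemma 3.5.** *If $f$ is algebraic over $k$ and expressible by quadratures over $k$, then its minimal polynomial has a solvable Galois group $G$.*

**Proof.** Suppose that an adjoined element $\theta\ne0$ is algebraic of degree $n$ over $K$. In type (i), $n\theta-\operatorname{Tr}\theta$ is constant. In type (ii), $\theta^n/\operatorname{Norm}\theta$ is constant. So every adjunction is trivial, radical or purely transcendental.

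Each adjunction therefore replaces the Galois group by a normal subgroup with cyclic quotient. The last term of the derived series of $G$ survives all of them, so it fixes $f$. Being normal in the transitive group $G$, it is trivial. □

For a nonconstant meromorphic function $h$ on a compact Riemann surface $X$, write $r_h(c)=\deg h-\#h^{-1}(c)$.

**Lemma 3.6.** *Suppose that $h$ has degree $N\ge2$ and solvable monodromy. There is a nonempty finite set $Z\subset\mathbb C$ such that*

$$r_h(c)\ge N/4\quad(c\in Z),\qquad\sum_{c\in Z}r_h(c)\ge N/2.$$

*If $h$ is not a proper power in $\mathbb C(X)$, then $Z$ contains a nonzero value.*

**Proof.** Factor $h=\pi\circ\rho$, where $\pi:Y\to\mathbb P^1$ is indecomposable of degree $n\ge2$. Let $Z$ be the set of finite branch values of $\pi$.

The monodromy group of $\pi$ is primitive and solvable, so it acts by affine maps on a vector space with $n$ elements. A nonidentity element fixes at most $n/2$ points, and hence has at most $3n/4$ cycles. Thus $r_\pi(c)\ge n/4$ on $Z$. By Riemann–Hurwitz,

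$$\sum_{c\in Z}r_\pi(c)\ge(2n-2)-(n-1)\ge n/2.$$

Both inequalities for $h$ now follow from $r_h\ge(N/n)r_\pi$. If $Z=\{0\}$, then $\pi$ is an $n$-th power, and so is $h$. □

**Theorem 3.7.** *If $\Gamma$ lies on an algebraic curve of degree at most four, then $\mathcal Q=(0,\infty)$. Otherwise $\mathcal Q$ is finite, and the following bounds hold.*

1. *In case 2 of Theorem 3.4, let $X$ be the compact Riemann surface of $\mathbb C(e^u,e^v)$. Let $g$ be its genus, $S$ the set of zeros and poles of $e^u,e^v$, and $\nu=2g-2+|S|$. Then $|\mathcal Q|\le40\nu^2$.*
2. *Suppose that $\Gamma$ lies on an irreducible curve of degree $d\ge5$ and geometric genus $g$, all of whose branches at finite complex points are smooth. Then $|\mathcal Q|\le5+256(1+g/d)^2$.*
3. *If $\phi'$ is rational, then $|\mathcal Q|\le40$.*

**Proof.** See Appendix C. □

### 3.3. Consequences for the continuation schedule

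**Corollary 3.8.** *Let $r>1$ with $r+1/r$ irrational, for example $r=\sqrt2$. If $\lambda,\lambda/r,\lambda/r^2,\lambda/r^3\in\mathcal L$, then $\phi'$ is algebraic.*

**Proof.** These weights have cross-ratio $1+1/(1+r+r^{-1})$, which is irrational. This excludes case 2 of Theorem 3.4. □

**Corollary 3.9.** *Let $\phi$ be analytic on $(0,\infty)$, with $\phi(x)=x^{q+o(1)}$ as $x\to0$ or as $x\to\infty$, where $0<q<1$. If $\mathcal Q$ is infinite at some $x_0>0$, then $q\in\{\frac12,\frac23\}$.*

**Proof.** By Theorem 3.7 and analytic continuation, $\Pi(x,y)=0$ on $(0,\infty)$ for a nonzero polynomial $\Pi$ of degree at most four. Integrating the Puiseux expansion of $y$ at the given end shows that $y\sim cx^{q-1}$ with $c\ne0$ and $q$ rational.

Write $q-1=-m/n$ in lowest terms, with $0<m<n$. Two monomials of $\Pi$ must have the same order at that end, so their exponents differ by a nonzero multiple of $(m,n)$. Hence $m+n\le4$, and $(m,n)$ is $(1,2)$ or $(1,3)$. □

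## 4. Examples

### 4.1. Exactly two weights

Given $0<\lambda_1<\lambda_2$, define $\Gamma$ by

$$x=\frac{\lambda_2t-\lambda_1e^t}{\lambda_2-\lambda_1},\qquad y=\frac{e^t-t}{\lambda_2-\lambda_1},\qquad0<t<\log\frac{\lambda_2}{\lambda_1}.$$

Both coordinates increase, so this is an arc of a convex penalty. Since $a_{\lambda_1}=t$ and $a_{\lambda_2}=e^t$, on this arc

$$T_{\lambda_1}(a)=\frac{\lambda_2a-\lambda_1e^a}{\lambda_2-\lambda_1},\qquad T_{\lambda_2}(a)=\frac{\lambda_2\log a-\lambda_1a}{\lambda_2-\lambda_1}.$$

The arc is transcendental, and $y'$ is a Möbius function of $e^t$. Hence $a_{\lambda_2}\in P$, and Lemma 3.3 gives $\mathcal L=\mathcal Q=\{\lambda_1,\lambda_2\}$. The number three in Theorem 3.4 is therefore sharp.

### 4.2. Exactly the rational weights

Take the convex penalty $\phi(x)=2\int_{-\infty}^x\log(1+e^t)\,dt$, for which $e^y-e^x=1$. For $\lambda=m/n$ in lowest terms, $s=e^x$ satisfies

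$$s^n(1+s)^m=e^{na_\lambda}.$$

So every positive rational weight lies in $\mathcal L$, and Theorem 3.4 gives $\mathcal L=\mathbb Q_{>0}$. In particular, Corollary 3.8 fails for $r=2$.

With $u=x$ and $v=y$ we have $\nu=1$. Inequality (C.1) below shows that a formula by quadratures requires $m+n\le4$. Ferrari's formula gives the converse, so

$$\mathcal Q=\{\tfrac13,\tfrac12,1,2,3\}.$$

### 4.3. A prescribed shrinkage rule

The shrinkage rule of [7] can be normalized to $T_1(a)=a-a^{q-1}$ for $a>1$, where $q<1$. Then $y=a_1^{q-1}$, so

$$a_1=(q-2)\,D_{a_1}y\,/\,D_{a_1}^2y\in P.$$

For irrational $q$ the arc is transcendental. By Lemma 3.3, the induced penalty has a Liouvillian formula on this arc at no more than one further weight.

## 5. Conclusion and future work

On a non-quadratic analytic arc, the set of weights with a Liouvillian thresholding formula is everything, has at most two elements, or is the positive part of a projective copy of the rational line. For formulas by quadratures, the set is everything or finite.

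We have not proved a single bound on the finite sets $\mathcal Q$ that holds for all penalties. Theorem 3.7 gives one for rational $\phi'$, and the general case remains open. The results also do not cover formulas that use non-Liouvillian functions, such as the Lambert function.

## Appendix A. The proof of Lemma 3.2

**Proof.** Put $B=\overline{\mathbb C(b)}$. Since $b\notin K$, we have $E=\overline{K(b)}$ and $\partial b\ne0$. Write $\dot f=(\partial f)/(\partial b)$, which is the derivation of Lemma 3.1. On $B$ it agrees with $D_b=D/Db$.

**I. Reduction to an integral or an exponential.** The field $E$ is $D_b$-stable. Apply (S) to the differential field generated over $B$ by the given transcendental element. We obtain $z\in E\setminus B$ with

$$Dz=(\alpha z+\beta)Db,\qquad\alpha,\beta\in B.$$

Put $w=\partial z-(\alpha z+\beta)\partial b$. Since $D$ and $\partial$ commute,

$$Dw=\alpha(\partial z\,Db-Dz\,\partial b)=\alpha w\,Db.$$

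There are three cases.

- If $w\notin B$, replace $z$ by $w$.
- If $0\ne w\in B$, replace $z$ by $z/w$, which satisfies $D_b(z/w)=\beta/w$.
- If $w=0$, then $\dot z=\alpha z+\beta$. By Lemma 3.1 this equation has a solution $z_*\in B$. Replace $z$ by $z-z_*$.

In each case we now have $z\in E\setminus B$, $\gamma\in B$ and $\sigma\in\{0,1\}$ with

$$D_bz/z^\sigma=\gamma.\tag{A.1}$$

**II. Comparison with $\theta$.** Put $c=\partial z/z^\sigma-\gamma\,\partial b$. Then

$$Dc=\partial(\gamma\,Db)-D(\gamma\,\partial b)=0,$$

so $c\in\mathbb C$. Also $1/\partial b=\dot\theta/\theta^\tau$. Dividing the definition of $c$ by $\partial b$ gives

$$\frac{\dot z}{z^\sigma}-c\,\frac{\dot\theta}{\theta^\tau}=\gamma.\tag{A.2}$$

By Lemma 3.1, (A.2) has a solution with nonzero $z_0,\theta_0\in B$. Subtracting,

$$\frac{\dot z}{z^\sigma}-\frac{\dot z_0}{z_0^\sigma}=c\left(\frac{\dot\theta}{\theta^\tau}-\frac{\dot\theta_0}{\theta_0^\tau}\right).\tag{A.3}$$

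If the bracket vanishes, then $1/\partial b\in B$, as required. Suppose it does not. We construct $z_1\in B$ with $\dot z_1/z_1^\sigma=\gamma$.

If $c=0$, take $z_1=z_0$. If $c\ne0$, multiply (A.3) by $db$. Both sides become nonzero differentials on an algebraic curve over $K$. An exact differential has no residues, whereas a nonzero differential $dh/h$ has integer residues that are not all zero. Hence $\sigma=\tau$, and $c\in\mathbb Q$ if $\sigma=\tau=1$. Take $z_1=z_0-c\theta_0$ if $\sigma=0$, and $z_1=z_0\theta_0^{-c}$ if $\sigma=1$.

By (A.1), $z-z_1$ (if $\sigma=0$) or $z/z_1$ (if $\sigma=1$) is constant. This gives $z\in B$, a contradiction. □

## Appendix B. The proof of Lemma 3.3

**Proof.** Take any three weights in $\mathcal L$. Multiply their forms $a_\lambda$ by nonzero constants to obtain

$$a_1+a_2+a_3=0.$$

In this appendix the subscripts only label these three forms. Any two of them are algebraically independent, because $x,y$ are. All three lie in each $L(a_i)$.

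Write $D_i=D_{a_i}$ and $p=D_1a_2$, so that $D_1a_3=-1-p$. The field $P$ is stable under each $D_i$, since $a_i'\in P$. The nonconstant element $p$ is a Möbius function of $y'$. An algebraically closed $D_1$-stable field containing $\mathbb C(p)$ therefore contains $y'$ and $a_1'$, is stable under $d/dx$, and contains $P$. In particular $P\subset L(a_1)$. By symmetry, $P\subset L(a_i)$ for every $i$.

**I. No $a_i$ lies in $P$.** By (3.2), there is a $D_1$-step $K\subset E$ with $a_1\in K$ and $a_2\in E\setminus K$. Then $a_3\in E\setminus K$ as well.

For $j=2,3$, the element $a_1\in E\cap L(a_j)$ is transcendental over $\mathbb C(a_j)$. Lemma 3.2 gives $\partial a_j\in\overline{\mathbb C(a_j)}$. Since $\partial a_1=0$,

$$\partial a_2=-\partial a_3\in\overline{\mathbb C(a_2)}\cap\overline{\mathbb C(a_3)}=\mathbb C.$$

Thus $\partial p=D_1\partial a_2=0$. Hence $p\in K$ and $P\subset K$, so $a_2\notin P$. The other two cases follow by symmetry.

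**II. Exponentials lie in $P$.** Apply (S) over $\mathbb C$ to the $D_i$-differential field generated by $p$. We obtain a nonconstant $z\in P$ with $D_iz=c_iz+\beta$, where $c_i,\beta\in\mathbb C$.

If $c_i=0$, then $\beta\ne0$ and $z-\beta a_i$ is constant, contradicting part I. So $c_i\ne0$, and $z+\beta/c_i$ is a nonzero constant multiple of

$$e_i=e^{c_ia_i}.$$

Thus $e_i\in P$. Moreover $L(a_i)\subset L(e_i)$, because $D_{e_i}=(c_ie_i)^{-1}D_i$.

**III. The exponentials are dependent.** Suppose that $e_2,e_3$ are algebraically independent. By (3.2) with $k=\mathbb C$, choose a new $D_1$-step $K\subset E$ with $p\in E\setminus K$. Then $P\subset E$. We have

$$\frac{D_1e_2}{c_2e_2}=p,\qquad\frac{D_1e_3}{c_3e_3}=-1-p,\tag{B.1}$$

so $e_2,e_3\in E\setminus K$. Both lie in $P\subset L(e_2)\cap L(e_3)$. Lemma 3.2 now gives

$$\rho_j:=\frac{\partial e_j}{c_je_j}\in\overline{\mathbb C(e_j)},\qquad j=2,3.$$

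Applying $\partial$ to (B.1) yields $D_1\rho_2=\partial p$ and $D_1\rho_3=-\partial p$. So $\rho_2+\rho_3$ is constant, and

$$\rho_2\in\overline{\mathbb C(e_2)}\cap\overline{\mathbb C(e_3)}=\mathbb C.$$

Then $\partial p=0$, contradicting $p\notin K$.

Any two weights in $\mathcal L$ can be labeled 2 and 3 in such a triple, so the lemma follows. □

## Appendix C. The proof of Theorem 3.7

**Proof.** If $\Gamma$ lies on a curve of degree at most four, then $x$ has degree at most four over every $\mathbb C(a_\lambda)$. It is therefore given by radicals. If $|\mathcal L|\le2$, finiteness is immediate. By Theorem 3.4, two cases remain.

**I. The transcendental family.** Put $F=\mathbb C(e^u,e^v)$. Let $H\subset F^*/\mathbb C^*$ consist of the classes having a positive power that is a monomial in $e^u,e^v$. The divisor map identifies $H$ with a lattice of rank two in $\mathbb Z^S$. In particular $|S|\ge3$ and $\nu\ge1$.

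Let $\lambda\in\mathcal Q$. By the proof of Theorem 3.4, the classes whose logarithmic differential is a constant multiple of $da_\lambda$ form an infinite cyclic group. Let $h$ represent a generator. It is not a proper power in $F$.

The field $\mathbb C(h)$ is $D_{a_\lambda}$-stable. Over it we obtain by quadratures first $a_\lambda$, then $x,y$, and then $e^u,e^v$. By Lemma 3.5, $h$ has solvable monodromy.

If $\deg h\ge2$, Lemma 3.6 gives $c\ne0$ with $r_h(c)\ge\frac14\deg h$. The differential $dh/h$ has at least $r_h(c)$ zeros, counted with multiplicity. Its poles are simple and lie in $S$, so it has at most $\nu$ zeros. Hence

$$\deg h\le4\nu,\tag{C.1}$$

which also holds if $\deg h=1$.

The degree is half the $\ell^1$ norm of the divisor, and it is at least one on nontrivial elements of $H$. In this norm, open balls of radius $\frac12$ about lattice points are disjoint. Comparing areas, at most $(8\nu+1)^2$ lattice points satisfy (C.1). Each weight uses its own pair $h^{\pm1}$, so

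$$|\mathcal Q|\le32\nu^2+8\nu\le40\nu^2.$$

**II. Algebraic curves.** Let $\Gamma$ lie on an irreducible projective curve $C$ of degree $d\ge5$, with normalization $X$. The function $a_\lambda$ is the projection from a point at infinity. If $d_\lambda$ is its degree on $X$, then $d-d_\lambda$ is the multiplicity of $C$ at that point. By Bézout's theorem,

$$\sum_\lambda(d-d_\lambda)\le d.\tag{C.2}$$

For $\lambda\in\mathcal Q$, the monodromy of $a_\lambda$ is solvable by Lemma 3.5. By [12, Theorem 3.6], the projection of an irreducible plane curve other than a line has full symmetric monodromy from all but finitely many points. Since $S_d$ is not solvable, $\mathcal Q$ is finite.

Now assume that the branches at finite points are smooth. We use two classical facts about the irreducible dual curve $C^*$; see [12, Proposition 2.7]. Its degree is at most $R=2g-2+2d$. Its multiplicity at a line $\ell$ is

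$$\mu(\ell)=\sum_\xi(i_\xi-m_\xi),$$

where $\xi$ runs over the branches meeting $\ell$, $i_\xi$ is the intersection number with $\ell$, and $m_\xi$ is the multiplicity of the branch.

Take $\ell=\{a_\lambda=c\}$, and let $a_\lambda-c$ vanish to order $e\ge1$ at $\xi\in X$. Then $i_\xi-m_\xi$ equals $e-1$ if $\xi$ lies over a finite point, and equals $e$ if it lies at infinity. Thus $\mu(\ell)\ge r_{a_\lambda}(c)$.

The genus formula for $C^*$ gives $\sum_\ell\mu(\ell)(\mu(\ell)-1)\le(R-1)(R-2)$. Distinct weights give distinct lines, so Lemma 3.6 yields

$$\sum_{\lambda\in\mathcal Q,\ d_\lambda\ge5}\frac{d_\lambda}{2}\left(\left\lceil\frac{d_\lambda}{4}\right\rceil-1\right)\le(R-1)(R-2).\tag{C.3}$$

If $d_\lambda\le\max(4,d/2)$, then $d-d_\lambda\ge d/5$. By (C.2), there are at most five such weights. Every other weight in $\mathcal Q$ contributes at least $d_\lambda^2/16>d^2/64$ to (C.3). Therefore

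$$|\mathcal Q|\le5+64R^2/d^2\le5+256(1+g/d)^2.$$

Finally, let $\phi'$ be rational. Then $x$ is a coordinate on $X=\mathbb P^1$, so $g=0$ and the finite branches are smooth. The finite poles of $x+\lambda y$ do not depend on $\lambda>0$, and the pole at $x=\infty$ can cancel for at most one $\lambda$. Hence $d_\lambda=d$ with at most one exception, and (C.3) gives

$$|\mathcal Q|-1\le\frac{2(2d-3)(2d-4)}{d\,(\lceil d/4\rceil-1)}.$$

For $d=5,6,7$ the right side is less than 32. For $d\ge8$ it is at most

$$\frac{8(2d-3)(2d-4)}{d(d-4)}=39-\frac{(d-8)(7d+12)}{d(d-4)}\le39.$$

Thus $|\mathcal Q|\le40$. □
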